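\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{Sharp rates and optimal bandwidths for mollified discretisation methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth function of $d$ variables is observed with noise of size $\sigma$ on a mesh of size $h$, reconstructed by a method of order $s_a$, and convolved with a kernel of order $s_r$ and bandwidth $\beta$. Hoffmann and Pouchol bounded the $L^2$-error by $\sigma\min(1,h/\beta)^{d/2}+\beta^{s_r}+h^{s_a}$ and compared two particular bandwidths. We prove that for finite elements with $s_a>s_r$ this bound is two-sided at every bandwidth. It also describes the realised error of each nonzero function, with high probability and simultaneously for all small $\beta$. Thus not even an oracle bandwidth improves on the order of the raw reconstruction once $\sigma\lesssim h^{s_r}$. Under their hypotheses alone, the lower bound they left open is false. When $s_a\leq s_r$ their upper bound can be improved. On periodic meshes we find the optimal exponent for every kernel and noise level; outside a resonant case, which we also solve, it saturates at the median of $s_a$, $s_r$ and the order of the sum of the shape functions. Finally, after a linear correction of the coefficients, the same mollified basis functions reach the minimax exponent.
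\end{abstract}

\section{Introduction}

\subsection{Motivation}

Consider an unknown smooth function $f$ on a smooth bounded domain $\Omega\subset\R^d$. At the nodes $x_1,\dots,x_n$ of a mesh of size $h\sim n^{-1/d}$ we observe
\[(y_\sigma)_i=f(x_i)+\sigma\xi_i,\]
where the $\xi_i$ are independent, with mean $0$ and variance $1$. A discretisation method supplies basis functions $\phi_i$ such that $\sum_i f(x_i)\phi_i$ is within $h^{s_a}$ of $f$ in the norm $\|\cdot\|$ of $L^2(\Omega)$. To damp the noise one convolves with $K_\beta=\beta^{-d}K(\cdot/\beta)$, where $K$ is a kernel of order $s_r$. This gives the \emph{mollified reconstruction}
\begin{equation}\label{estimator}
\sum_{i=1}^n (y_\sigma)_i\,K_\beta*\phi_i .
\end{equation}
The value $\beta=0$ means that no convolution is applied.

Convolution of finite element functions goes back to Bramble and Schatz~\cite{BS77} and Thom\'ee~\cite{Tho77}. It underlies accuracy-enhancing filters for hyperbolic equations~\cite{CLSS03}, their recent Bayesian version~\cite{GLRS25}, and the mollified finite elements of~\cite{FOC21}. For exact data on a lattice, approximation orders are governed by the theory of Strang and Fix~\cite{SF73}, in the quantitative form of Blu and Unser~\cite{BU99}. If arbitrary estimators are allowed, the benchmark is due to DeVore, Nowak, Parhi, Petrova and Siegel~\cite[Theorem~1.4]{DNPPS25}: on a cube, for Gaussian noise with $\sigma\leq1$ and smoothness $s$ in $L^2$, the minimax error is of order
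\begin{equation}\label{minimax}
n^{-s/d}+(\sigma^2/n)^{s/(2s+d)}.
\end{equation}

The statistical analysis of~\eqref{estimator} is due to Hoffmann and Pouchol~\cite{HP24}. They proved an upper bound for every $\beta$, and found noise levels at which $\beta=0$ beats the usual statistical bandwidth. This leaves open whether a third bandwidth beats both. Minimax lower bounds cannot decide the matter in general, because~\eqref{estimator} saturates at orders which may be far below $s$. Our aim is to find what the best bandwidth achieves.

We take $\sigma,\beta\in[0,1]$, and all estimates are meant for $h$ small enough. The constants in $\lesssim$, $\gtrsim$ and $\sim$ do not depend on $h$, $\sigma$ or $\beta$. A subscript $f$ allows these constants, and the threshold on $h$, to depend on $f$.

\subsection{Main results}

Let $\F$ be a ball of $H^s_0(\Omega)$ centred at $0$, where $s>d/2$ and $s\geq\max(s_a,s_r)$. The realised error, the worst-case error and the optimal error are
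\[X_f(\beta):=\Big\|\sum_{i}(y_\sigma)_iK_\beta*\phi_i-f\Big\|,\quad
e(\beta):=\sup_{f\in\F}\E[X_f(\beta)^2]^{1/2},\quad e_{\rm opt}:=\inf_\beta e(\beta).\]
Theorem~1 of~\cite{HP24} states that $e(\beta)\lesssim\rho(\beta)$, where
\[\rho(\beta):=\sigma\min(1,h/\beta)^{d/2}+\beta^{s_r}+h^{s_a}.\]
The usual bandwidth $\beta_\star:=(\sigma^2h^d)^{1/(2s_r+d)}$ solves $\sigma(h/\beta)^{d/2}=\beta^{s_r}$, so that
\begin{equation}\label{balance}
\inf_\beta\big\{\sigma\min(1,h/\beta)^{d/2}+\beta^{s_r}\big\}\sim\min(\sigma,\beta_\star^{s_r}).
\end{equation}
For $s_a>s_r$ and $\sigma\sim h^\lambda$, Theorem~2 of~\cite{HP24} gives the order of $e(0)$, and that of $e(\beta_\star)$ when $\lambda<\lambda_M:=s_a+\frac d2(\frac{s_a}{s_r}-1)$. Two questions are left open there. Remark~2 asks for lower bounds on the variance, which are obtained only for $K\geq0$ and $\beta=o(h)$. Remark~3 asks whether $e(\beta_\star)\sim h^{s_a}$ for $\lambda>\lambda_M$, either under the hypotheses of that paper or under realistic additional ones.

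The precise assumptions for the statements below are in Section~\ref{framework}. Our standing hypotheses are implied by those of~\cite{HP24}.

\subsubsection*{A two-sided estimate}

\begin{theorem}\label{two_sided}
\textup{(i)} We always have $e(\beta)+h^{s_a}\sim\rho(\beta)$.

\noindent\textup{(ii)} We have
\[e(\beta)\sim\sigma\min(1,h/\beta)^{d/2}+\beta^{s_r}+h^{s_a},\qquad
e_{\rm opt}\sim\min(\sigma,\beta_\star^{s_r})+h^{s_a}\]
in each of the following cases:
\begin{itemize}
\item[\textup{(a)}] $s_a>s_r$, and the scheme is of finite element type or regular;
\item[\textup{(b)}] the scheme is $\PP_1$ interpolation, $s_r\geq2$ and $\int|z|^2K(z)\,dz\geq0$;
\item[\textup{(c)}] $s=s_a$.
\end{itemize}
\textup{(iii)} Let $\Omega=(0,1)$ and let $s_r<s_a<s$ be integers. There is a scheme satisfying all the hypotheses of~\cite{HP24} for which $e(\beta_\star)=o(h^{s_a})$ whenever $\sigma\sim h^\lambda$ with $\lambda>\lambda_M$.
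\end{theorem}

Part~(i) rests on a variance estimate valid for kernels of any sign, which answers the first question. Parts~(ii) and~(iii) answer both halves of the second. Cases~(a) and~(b) together cover every nonnegative kernel and Lagrange elements of every degree on quasi-uniform meshes.

\subsubsection*{Not regularising versus the best regularisation}

A worst-case bound does not exclude a gain for particular functions, or for a bandwidth chosen from the data. The next result does.

\begin{theorem}\label{oracle}
Assume that the scheme is of finite element type, that $s_a>s_r$, and that the $\xi_i$ have uniformly bounded fourth moments. Let $f\in H^s_0(\Omega)$ be nonzero. There is $\beta_f\in(0,1]$, equal to $1$ if $K\geq0$, such that with probability tending to $1$ as $h\to0$, uniformly in $\sigma$,
\[X_f(\beta)\sim_f\rho(\beta)\qquad\text{simultaneously for all }\beta\in[0,\beta_f].\]
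If $\sigma\sim h^\lambda$, then on this event
\[\Theta_h:=\frac{\inf_{\beta\leq\beta_f}X_f(\beta)}{X_f(0)}\sim_f
\begin{cases}h^{d(s_r-\lambda)/(2s_r+d)}&\text{if }\lambda<s_r,\\ 1&\text{if }\lambda\geq s_r.\end{cases}\]
Moreover $\Theta_h\to1$ in probability when $s_r<\lambda<s_a$.
\end{theorem}

\subsubsection*{The optimal exponent on periodic meshes}

When $s_a\leq s_r$, these two orders no longer determine the rate. For a periodic scheme, let $\Phi$ be the sum of the shape functions of one period, each centred at its own node. It has integral $1$, and we write $s_w$ for its order as a kernel; one has $s_w\geq s_a$. Let $s_a(t)$ be the approximation order of the mollified scheme with $\beta=th$. We call $K$ \emph{resonant} if $s_r=s_w$ and there is $\tau>0$, necessarily unique, such that
\[\tau^{s_r}\int z^\alpha K(z)\,dz+\int z^\alpha\Phi(z)\,dz=0\qquad\text{for all }|\alpha|=s_r.\]
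The \emph{saturation order} is
\[\bar s:=\begin{cases}\operatorname{median}(s_a,s_r,s_w)&\text{if $K$ is not resonant},\\
\max\{s_r,\min(s_a(\tau),s)\}&\text{if $K$ is resonant}.\end{cases}\]

\begin{theorem}\label{periodic}
Assume that the scheme is periodic, that $s-\frac12\notin\Z$, and that $\sigma\sim h^\lambda$ with $\lambda\geq0$. Then
\[e_{\rm opt}\sim h^{\gamma(\lambda)},\qquad
\gamma(\lambda):=\min\Big\{\max\Big(\lambda,\frac{2\lambda+d}{2s_r+d}\,s_r\Big),\ \bar s\Big\},\]
except when $s_a<s_r=\bar s\leq\lambda$. In that case $h^{\gamma(\lambda)}\lesssim e_{\rm opt}\lesssim h^{\gamma(\lambda)-\e}$ for each fixed $\e>0$.
\end{theorem}

\subsubsection*{Removing the saturation}

These limits come from using the data themselves as coefficients in~\eqref{estimator}. The mollified basis functions can do better.

\begin{theorem}\label{corrected}
Assume~\eqref{cover} below, which holds for Lagrange elements, and $s-\frac12\notin\Z$. Fix $N>0$. For $h\leq\beta\leq1$ there is a deterministic $n\times n$ matrix $W$ such that
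\[\sup_{f\in\F}\E\Big[\Big\|\sum_i(Wy_\sigma)_iK_\beta*\phi_i-f\Big\|^2\Big]^{1/2}\lesssim\sigma(h/\beta)^{d/2}+\beta^s+(h/\beta)^N.\]
\end{theorem}

We add four comments. {\bf 1)} For $s_a>s_r$, the threshold $\lambda_M$ belongs to the rule $\beta_\star$ and plays no part in $e_{\rm opt}$. For finite elements, $\beta=0$ has the optimal order if and only if $\lambda\geq s_r$.
{\bf 2)} The exponent in~\cite[Theorem~1]{HP24} is $\gamma(\lambda)$ with $s_a$ in place of $\bar s$. We therefore improve it at small noise whenever $\bar s>s_a$. With a kernel of high order, $h^3$ becomes $h^4$ for the $\PP_2$ elements used in~\cite{HP24}, and $h^{k+1}$ becomes $O(h^{2k})$ for Gauss--Lobatto elements of degree~$k$.
{\bf 3)} If $\sigma\sim h^\lambda$ with $\lambda<s$, Theorem~\ref{corrected} with $\beta=(\sigma^2h^d)^{1/(2s+d)}$ and $N$ large gives exactly the rate~\eqref{minimax}, even for $\PP_1$ elements and a nonnegative kernel. If $\lambda\geq s$, the choice $\beta=h^{1-\e/s}$ gives it up to a factor $h^{-\e}$.
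{\bf 4)} On non-periodic meshes with $s_a\leq s_r$, outside cases~(b) and~(c), we determine the error of~\eqref{estimator} only up to the additive term $h^{s_a}$.

\subsection*{Organisation of the paper}

Section~\ref{framework} fixes the hypotheses. Section~\ref{lower} contains the lower bounds behind Theorem~\ref{two_sided}, and the counterexample. Section~\ref{comparison} optimises over the bandwidth and proves Theorems~\ref{oracle} and~\ref{periodic}. Section~\ref{examples} works out examples. Elementary facts on kernels are proved in Appendix~\ref{app_kernel}, and Theorem~\ref{corrected} in Appendix~\ref{app_corrected}.

\section{Mathematical framework}\label{framework}

We write $\|\cdot\|_t$ for the norm of $H^t(\Omega)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$, and $\hat u(\omega)=\int u(x)e^{-i\omega\cdot x}dx$. Functions on $\Omega$ are extended by zero. If $t-\frac12\notin\Z$, this extension is bounded from $H_0^t(\Omega)$ to $H^t(\R^d)$, and Hardy's inequality $\|f/\operatorname{dist}(\cdot,\partial\Omega)^t\|\lesssim\|f\|_t$ holds on $H_0^t(\Omega)$. For $t<\frac12$ we have $H^t_0(\Omega)=H^t(\Omega)$. See~\cite[Section~1.4]{Gri85}.

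\subsection{Statistical model and sampling}

Fix $R>0$ and let $\F=\{f\in H_0^s(\Omega):\|f\|_s\leq R\}$. Since $s>d/2$, the sampling operator $E_nf=(f(x_i))_{i\leq n}$ is well defined for nodes $x_i\in\overline\Omega$. The data are $y_\sigma=E_nf+\sigma\xi$.

\subsection{Discretisation}

A \emph{scheme} consists of nodes $x_i$ and functions $\phi_i\in C^0(\overline\Omega)$ for each $h$ under consideration. Put $P_nz=\sum_iz_i\phi_i$ and $D_hf=P_nE_nf-f$. We assume
\begin{gather}
n\sim h^{-d},\qquad|\phi_i|\lesssim1,\qquad\operatorname{supp}\phi_i\subset B(x_i,Ch),\label{Hphi}\tag{$H_\phi$}\\
\|D_hf\|\lesssim h^{s_a}\|f\|_{s_a}+h^s\|f\|_s\qquad\text{for }f\in H_0^s(\Omega),\label{Ha}\tag{$H_a$}
\end{gather}
where $s_a>0$. In~\cite{HP24} the last term of~\eqref{Ha} is absent. It is also assumed there that $\phi_i\gtrsim1$ on $B(x_i,ch)$, and that $\sup_\F\|D_hf\|\gtrsim h^{s_a}$ for every $s\geq s_a$.

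\begin{definition}
A scheme is \emph{of finite element type} if $s_a$ is an integer and:
\begin{itemize}
\item[\textup{(F1)}] the $\phi_i$ are Lipschitz with $|\nabla\phi_i|\lesssim h^{-1}$, and their supports have uniformly bounded overlap;
\item[\textup{(F2)}] for some $c,C>0$, each ball of radius $Ch$ in $\Omega$ contains a ball of radius $ch$ on which $\partial_1^{s_a}\phi_i=0$ for all $i$.
\end{itemize}
It is \emph{regular} if $\sup_\F\|D_hf\|\gtrsim h^{s_a}$, if $\sup_\F\|D_hf\|_1\lesssim h^{s_a-1}$, and if on some fixed ball $\sum_ip(x_i)\phi_i=p$ for all polynomials $p$ of degree less than $s_a$.
\end{definition}

The second notion allows basis functions which are not piecewise polynomial. Condition~(F1) implies
\begin{equation}\label{stability}
\|P_nz\|+h\|P_nz\|_1\lesssim h^{d/2}|z|\qquad(z\in\R^n).
\end{equation}

By \emph{Lagrange elements} $\PP_k$ we mean the nodal basis of degree $k\geq1$ on a shape-regular, quasi-uniform simplicial mesh covering $\overline\Omega$. We keep the nodes in $\overline\Omega$ and restrict the basis functions to $\overline\Omega$. Then $P_nE_nf$ is the restriction of the usual interpolant of the zero extension of $f$. The classical interpolation estimates~\cite{DS80} give~\eqref{Ha} with $s_a=k+1$, and the scheme is of finite element type.

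Only Theorem~\ref{corrected} uses the following condition: for some $c,C>0$,
\begin{equation}\label{cover}
\text{each ball of radius $Ch$ in $\Omega$ contains a node $x_i$ with }\Big|\int_\Omega\phi_i\Big|\geq ch^d.
\end{equation}
To check it for Lagrange elements, let $B\subset\Omega$ have radius $Ah$. The sum $\sum_{x_i\in B}\phi_i$ is bounded, and equals $\mathbf 1_B$ outside a shell of width $O(h)$. Its integral thus exceeds $|B|/2$ for $A$ large, while it has $O(A^d)$ terms.

\subsection{Regularisation}

The kernel $K\in C_c^\infty(\R^d)$ is real and has integral $1$. Its moments are $k_\alpha=\int z^\alpha K(z)\,dz$, and its \emph{order} $s_r$ is the least $|\alpha|\geq1$ with $k_\alpha\neq0$. Let $Q=(-1)^{s_r}\sum_{|\alpha|=s_r}k_\alpha\partial^\alpha/\alpha!$. The following standard facts are proved in Appendix~\ref{app_kernel}.

\begin{lemma}\label{kernel}
Let $f\in H_0^s(\Omega)$.
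\begin{itemize}
\item[\textup{(i)}] $\|K_\beta*f-f\|\lesssim\beta^{s_r}\|f\|_{s_r}$, and $\beta^{-s_r}(K_\beta*f-f)\to Qf$ in $L^2$ as $\beta\to0$.
\item[\textup{(ii)}] If $f\neq0$, there is $\beta_f\in(0,1]$, equal to $1$ if $K\geq0$, such that $\|K_\beta*f-f\|\gtrsim_f\beta^{s_r}$ for $\beta\leq\beta_f$.
\item[\textup{(iii)}] $\sup_{g\in\F}\|K_\beta*g-g\|\gtrsim\min(\beta,1)^{s_r}$ for all $\beta\geq0$.
\item[\textup{(iv)}] For fixed $G\in C_c^\infty(\R^d)$ and all $u\in H^1(\Omega)$,
\[\|G_\beta*u-\hat G(0)u\|\lesssim\beta^{1/4}\|u\|^{3/4}\|u\|_1^{1/4}.\]
\end{itemize}
\end{lemma}

\subsubsection*{Standing assumptions}
We always assume \eqref{Hphi}, \eqref{Ha}, $s>d/2$ and $s\geq\max(s_a,s_r)$. Any further hypothesis is stated where it is used.

\subsection{Reconstruction errors}

Define
\[r_\beta f:=K_\beta*P_nE_nf-f=K_\beta*D_hf+(K_\beta*f-f),\]
\[b(\beta):=\sup_{f\in\F}\|r_\beta f\|,\qquad v(\beta)^2:=\sum_{i=1}^n\|K_\beta*\phi_i\|^2.\]
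As in~\cite{HP24}, the bias--variance decomposition reads
\begin{equation}\label{bv}
e_f(\beta)^2:=\E[X_f(\beta)^2]=\sigma^2v(\beta)^2+\|r_\beta f\|^2,\qquad e(\beta)^2=\sigma^2v(\beta)^2+b(\beta)^2.
\end{equation}
Since $\|K_\beta*D_hf\|\lesssim h^{s_a}\|f\|_s$, Lemma~\ref{kernel} gives, for each fixed $\beta_0>0$,
\begin{equation}\label{rough}
b(\beta)+h^{s_a}\sim\beta^{s_r}+h^{s_a}\quad(\beta\leq1),\qquad b(\beta)\gtrsim1\quad(\beta\geq\beta_0).
\end{equation}
The second bound includes $\beta>1$, so nothing is lost by excluding those bandwidths. Below, $\beta_0$ is a small constant which may be decreased finitely many times.

\section{Estimates from below}\label{lower}

\subsection{The variance}

We do not estimate the norms $\|K_\beta*\phi_i\|$ one at a time. Their sum is large because the method reproduces many oscillating functions, all of which have bounded samples.

\begin{proposition}\label{variance}
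We have $v(\beta)\lesssim\min(1,h/\beta)^{d/2}$ for all $\beta$, and $v(\beta)\sim\min(1,h/\beta)^{d/2}$ for $\beta\leq\beta_0$.
\end{proposition}

\begin{proof}
The upper bound is that of~\cite{HP24}: Young's inequality gives $\|K_\beta*\phi_i\|\lesssim\min(h^{d/2},\beta^{-d/2}h^d)$.

For the lower bound, fix a cube in $\Omega$ of side $\ell$, and a function $\chi\in C_c^\infty$ supported in it with $\|\chi\|=1$. Put $a=\max(h,\beta)$ and
\[f_\omega(x)=\chi(x)e^{i\omega\cdot x},\qquad\Lambda=\{\omega\in(2\pi/\ell)\Z^d:|\omega|\leq\delta/a\}.\]
We extend all operators to complex functions by linearity. Since $\|f_\omega\|_t\lesssim(1+|\omega|)^t$, hypothesis~\eqref{Ha} and Lemma~\ref{kernel}(i) give
\[\|r_\beta f_\omega\|\lesssim(a+\delta)^{s_a}+(a+\delta)^s+(a+\delta)^{s_r}\qquad(\omega\in\Lambda).\]
Fix $\delta$ and $\beta_0$ so small that $\|r_\beta f_\omega\|\leq\frac12$ when $a\leq\beta_0$. Then
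\[\frac12\leq|\langle K_\beta*P_nE_nf_\omega,f_\omega\rangle|
\leq\|\chi\|_{L^\infty}\sqrt n\,\Big(\sum_i|\langle K_\beta*\phi_i,f_\omega\rangle|^2\Big)^{1/2}.\]
Square this and sum over $\Lambda$. Bessel's inequality on the cube gives $\sum_\omega|\langle u,f_\omega\rangle|^2\leq\ell^d\|\chi u\|^2$, hence $\#\Lambda\lesssim n\,v(\beta)^2$. As $\#\Lambda\gtrsim a^{-d}$, we obtain $v(\beta)^2\gtrsim(h/a)^d$.
\end{proof}

\subsection{The bias}

We first recall the classical fooling argument of optimal recovery.

\begin{lemma}\label{fooling}
We have $b(\beta)\gtrsim h^s$ for all $\beta$.
\end{lemma}

\begin{proof}
Among $2n$ disjoint open cubes in $\Omega$ of a common side $\sim h$, at least $n$ contain no node. Put a rescaled copy of a fixed bump in each of these, and call the sum $g$. Then $E_ng=0$, so $\|r_\beta g\|=\|g\|\sim1$. Also $\|g\|_j\lesssim h^{-j}$ for integers $j$, and $\|g\|_s\lesssim h^{-s}$ by interpolation.
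\end{proof}

\begin{proposition}\label{individual}
Assume that the scheme is of finite element type and that $s_a>s_r$. For each nonzero $f\in H^s_0(\Omega)$ and all $\beta\leq\beta_f$,
\[\|r_\beta f\|\sim_f\beta^{s_r}+h^{s_a},\qquad e_f(\beta)\sim_f\rho(\beta).\]
\end{proposition}

\begin{proof}
Lemma~\ref{kernel} gives $\|r_\beta f\|+h^{s_a}\sim_f\beta^{s_r}+h^{s_a}$. For the first claim it is thus enough to prove $\|r_\beta f\|\gtrsim_fh^{s_a}$. Given any fixed $\delta>0$, this follows from the same relation when $\beta\geq\delta h$, because $h^{s_a}=o(h^{s_r})$.

Let $\beta\leq\delta h$. Tile $\R^d$ by cubes of side $2Ch$. In each cube $U\subset\Omega$ choose a ball $B(z_U,ch)$ as in~(F2). If $\delta$ is small, $u=K_\beta*P_nE_nf$ satisfies $\partial_1^{s_a}u=0$ on $B(z_U,ch/2)$. Fix $\eta\in C_c^\infty(B(0,c/2))$ of integral $1$, and set $\eta_U=h^{-d}\eta((\cdot-z_U)/h)$. Integration by parts gives
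\[|\langle\partial_1^{s_a}f,\eta_U\rangle|=|\langle f-u,\partial_1^{s_a}\eta_U\rangle|\lesssim h^{-s_a-d/2}\|r_\beta f\|_{L^2(U)}.\]
Hence $\|r_\beta f\|\gtrsim h^{s_a}N_h(\partial_1^{s_a}f)$, where $N_h(g)^2=\sum_{U\subset\Omega}|U|\,|\langle g,\eta_U\rangle|^2$.

The seminorms $N_h$ satisfy $N_h(g)\lesssim\|g\|$. For $g\in C_c(\Omega)$, convergence of Riemann sums gives $N_h(g)\to\|g\|$, and by density this holds on all of $L^2(\Omega)$. Finally $\partial_1^{s_a}f\neq0$, since its Fourier transform is $(i\omega_1)^{s_a}\hat f$. This proves the first claim.

The second follows from~\eqref{bv} and Proposition~\ref{variance}. For $\beta\geq\beta_0$ no lower bound on $v$ is needed, since then $\sigma\leq1\lesssim\beta^{s_r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two_sided}\textup{(i)} and \textup{(ii)}]
Part~(i) follows in the same way from~\eqref{bv}, \eqref{rough} and Proposition~\ref{variance}. By~(i), \eqref{balance} and~\eqref{rough}, part~(ii) reduces to showing $b(\beta)\gtrsim h^{s_a}$ for $\beta\leq\beta_0$. In case~(c) this is Lemma~\ref{fooling}. For a scheme of finite element type in case~(a), apply Proposition~\ref{individual} to one fixed function.

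Consider a regular scheme with $s_a>s_r$. Choose $|\alpha|=s_r$ with $k_\alpha\neq0$, and $f\in C_c^\infty(\Omega)$ equal to $x^\alpha$ on a ball where polynomials are reproduced. On a smaller ball $r_\beta f=(-\beta)^{s_r}k_\alpha$, so $b(\beta)\gtrsim\beta^{s_r}$. This suffices for $\beta\geq\delta h$. Lemma~\ref{kernel}(iv), applied to $D_hg$ for $g\in\F$, gives
\[h^{s_a}\lesssim b(0)\lesssim b(\beta)+\beta^{s_r}+(\beta/h)^{1/4}h^{s_a}\lesssim b(\beta)+(\beta/h)^{1/4}h^{s_a}.\]
This suffices for $\beta\leq\delta h$ if $\delta$ is small.

In case~(b), take $f\in C_c^\infty(\Omega)$ equal to $|x|^2$ on a ball. Take a nonzero smooth $\eta\geq0$ supported in a smaller concentric ball. On the simplices meeting $\operatorname{supp}\eta$, the $\phi_i$ are barycentric coordinates and
\[D_hf=\sum_{i<j}\phi_i\phi_j|x_i-x_j|^2.\]
This function is nonnegative with mean $\gtrsim h^2$ on each simplex, so $\langle D_hf,\eta\rangle\gtrsim h^2$. Also $K_\beta*f-f=\beta^2\int|z|^2K\geq0$ on $\operatorname{supp}\eta$. Moving the convolution onto $\eta$, we get for $\beta\leq\beta_0$
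\[\langle r_\beta f,\eta\rangle\geq\langle K_\beta*D_hf,\eta\rangle=\langle D_hf,\eta\rangle+O(\beta h^2)\gtrsim h^2.\qedhere\]
\end{proof}

\subsection{A counterexample}

The hypotheses of~\cite{HP24} allow the discretisation error to oscillate on a scale much finer than $h$. A very narrow kernel then removes it.

\begin{proof}[Proof of Theorem~\ref{two_sided}\textup{(iii)}]
Let $\phi_i^0$ be the $\PP_{s-1}$ basis on the uniform mesh of size $h$. Its error operator satisfies $\|D_h^0f\|\lesssim h^j\|f\|_j$ for $j=1,\dots,s$. Put $\ell=e^{-1/h}$ and
\[\phi_i(x)=\big(1+h^{s_a}\cos(x/\ell)\big)\phi_i^0(x).\]
These functions are continuous, satisfy~\eqref{Hphi}, and are $\gtrsim1$ on $B(x_i,ch)$. Moreover
\[D_hf=h^{s_a}f\cos(\cdot/\ell)+\big(1+h^{s_a}\cos(\cdot/\ell)\big)D_h^0f.\]
Thus $\|D_hf\|\lesssim h^{s_a}\|f\|_{s_a}$, and $h^{-s_a}\|D_hf\|\to\|f\|/\sqrt2$ for $f\in C_c^\infty(\Omega)$. The scheme has order exactly $s_a$ on every Sobolev ball of smoothness at least $s_a$, as~\cite{HP24} requires.

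The identity $f\cos(\cdot/\ell)=\ell\,(f\sin(\cdot/\ell))'-\ell f'\sin(\cdot/\ell)$ gives $\|K_\beta*(f\cos(\cdot/\ell))\|\lesssim(\ell/\beta)\|f\|_1$. Therefore
\[e(\beta)\lesssim\sigma+\beta^{s_r}+h^s+\ell/\beta.\]
If $\lambda>\lambda_M$, then $\sigma$ and $\beta_\star^{s_r}$ are $o(h^{s_a})$. So is $\ell/\beta_\star$, because $\beta_\star$ is comparable to a power of $h$.
\end{proof}

\section{Optimal regularisation versus no regularisation}\label{comparison}

\subsection{The case when $s_a>s_r$}

For classical kernel estimators, the integrated squared error is known to be close to its mean~\cite{Hal84}, uniformly over a range of bandwidths~\cite{MH86}. We need a version which is uniform in $\sigma$ and reaches $\beta=0$.

\begin{proposition}\label{concentration}
Under the assumptions of Theorem~\ref{oracle},
\[\E\sup_{\beta\leq\beta_f}\Big|\frac{X_f(\beta)^2}{e_f(\beta)^2}-1\Big|\lesssim_f h^{d^2/(4s_r+2d)}\log(1/h).\]
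\end{proposition}

\begin{proof}
Constants may depend on $f$, and we may assume $\sigma>0$. Write $Tz=K_\beta*P_nz$ and $r=r_\beta f$, so that $\|T\|_{\rm HS}=v(\beta)$ and
\[Z(\beta):=X_f(\beta)^2-e_f(\beta)^2=2\sigma\langle r,T\xi\rangle+\sigma^2\big(\|T\xi\|^2-\E\|T\xi\|^2\big).\]
The process $Z$ is continuous on $[0,1]$ and $C^1$ on $(0,1]$. Let a dot denote $\beta\partial_\beta$. Then $\dot K_\beta=L_\beta$, where $L=-\operatorname{div}(zK)$. The moments of $L$ are $|\alpha|k_\alpha$, and they vanish for $0\leq|\alpha|<s_r$. In particular $\|L_\beta*f\|\lesssim\beta^{s_r}$.

Put $\beta_1=h^{s_a+1}$ and $w=\min(1,\beta/\beta_1)^{1/4}$. By~\eqref{stability} we have $\|D_hf\|_1\lesssim h^{-1}$. Young's inequality and Lemma~\ref{kernel}(iv) then give $\|L_\beta*D_hf\|\lesssim wh^{s_a}$ and $\|L_\beta*P_nz\|\lesssim wh^{d/2}|z|$. Also $\beta^{s_r}\leq wh^{s_a}$ for $\beta\leq\beta_1$. Altogether, with $\rho=\rho(\beta)$,
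\[\|T\|_{\rm op}\lesssim h^{d/2},\quad\|\dot T\|_{\rm op}\lesssim wh^{d/2},\quad\|r\|+\sigma\|T\|_{\rm HS}\lesssim\rho,\quad\|\dot r\|\lesssim w\rho.\]
For any matrix $A$,
\[\operatorname{Var}(\xi^{\top}A\xi)=\sum_iA_{ii}^2(\E\xi_i^4-1)+\sum_{i<j}(A_{ij}+A_{ji})^2\lesssim\|A\|_{\rm HS}^2.\]
Consequently
\begin{align*}
\E|Z|&\lesssim\sigma|T^*r|+\sigma^2\|T^*T\|_{\rm HS}\lesssim\sigma h^{d/2}\rho,\\
\E|\dot Z|&\lesssim\sigma|T^*\dot r|+\sigma|\dot T^*r|+\sigma^2\|\dot T^*T\|_{\rm HS}\lesssim w\sigma h^{d/2}\rho.
\end{align*}
Cover $[0,1]$ by $[0,\beta_1]$ and $O(\log(1/h))$ intervals $[a,2a]\subset[\beta_1,1]$. On each such interval $I$, the function $\rho$ is comparable to a constant $\rho_I$, and $\int_Iw\,d\beta/\beta\lesssim1$. Since $\sup_I|Z|\leq|Z(\max I)|+\int_I|\dot Z|\,d\beta/\beta$, we get $\E\sup_I|Z|/\rho^2\lesssim\sigma h^{d/2}/\rho_I$. By~\eqref{balance},
\[\sigma h^{d/2}/\rho_I\lesssim\max\big\{h^{d/2},(\sigma h^{d/2})^{d/(2s_r+d)}\big\}\leq h^{d^2/(4s_r+2d)}.\]
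Sum over $I$ and use $e_f\sim_f\rho$ on $[0,\beta_f]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{oracle}]
Propositions~\ref{individual} and~\ref{concentration} and Markov's inequality give the first assertion. The order of $\Theta_h$ then follows from~\eqref{balance}.

Let $s_r<\lambda<s_a$, and let $\beta_h$ minimise $e_f$ on $[0,\beta_f]$. Then
\[\beta_h^{s_r}\lesssim_fe_f(\beta_h)\leq e_f(0)\lesssim_f\sigma=o(h^{s_r}),\]
so $\beta_h=o(h)$. Lemma~\ref{kernel}(iv), applied to each $\phi_i$, gives $|v(\beta_h)-v(0)|\lesssim(\beta_h/h)^{1/4}\to0$. Since $v(0)\sim1$ and $h^{s_a}=o(\sigma)$,
\[e_f(0)\geq e_f(\beta_h)\geq\sigma v(\beta_h)=(1+o(1))\,e_f(0).\]
Proposition~\ref{concentration} now shows that $\Theta_h\to1$ in probability.
\end{proof}

\subsection{The case of periodic meshes}

Here $s-\frac12\notin\Z$, and no relation between $s_a$ and $s_r$ is imposed. Let $\Gamma_0\subset[0,1)^d$ be finite and $\Gamma=\Gamma_0+\Z^d$. Take real shape functions $\varphi_\nu\in C_c(\R^d)$, $\nu\in\Gamma$, which depend only on $\nu$ modulo $\Z^d$. The associated \emph{periodic scheme} has nodes $h\nu\in\overline\Omega$ and basis functions $\varphi_\nu(\cdot/h-\nu)$ restricted to $\overline\Omega$. It satisfies~\eqref{Hphi}. Put
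\[\Phi=\sum_{\nu\in\Gamma_0}\varphi_\nu,\qquad p_\alpha=\int z^\alpha\Phi(z)\,dz.\]

Throughout this subsection $t=\beta/h$ and $\varphi_\nu^t=K_t*\varphi_\nu$. The functions
\[\mu_\alpha^t(y):=\sum_{\nu\in\Gamma}(y-\nu)^\alpha\varphi_\nu^t(y-\nu)-\delta_{\alpha,0}\]
are $\Z^d$-periodic. They depend continuously on $t\geq0$ in the norm $\|\cdot\|_\T$ of $L^2([0,1]^d)$. We define $s_a(t)$ as the least $|\alpha|$ with $\mu^t_\alpha\neq0$. Equivalently, it is the least degree of a polynomial which the mollified scheme fails to reproduce. We set $s_a=s_a(0)$ and require $s_a\geq1$. Proposition~\ref{formula} will show that this is the exact order of the scheme.

The Fourier coefficient of $\mu_\alpha^t+\delta_{\alpha,0}$ of index $m\in\Z^d$ is
\begin{equation}\label{coefficients}
\sum_{\nu\in\Gamma_0}e^{-2\pi im\cdot\nu}\,(i\partial)^\alpha\big[\hat K(t\,\cdot)\hat\varphi_\nu\big](2\pi m).
\end{equation}
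Taking $m=0$ and $t=0$ shows that $p_0=1$ and $s_w\geq s_a$. The order $s_w$ is finite, since the entire function $\hat\Phi$ tends to $0$ at infinity on $\R^d$. The mean $\bar\mu^t_\alpha$ of $\mu_\alpha^t$ vanishes for $\alpha=0$, and otherwise
\begin{equation}\label{means}
\bar\mu_\alpha^t=\sum_{\kappa\leq\alpha}\binom\alpha\kappa t^{|\kappa|}k_\kappa\,p_{\alpha-\kappa}.
\end{equation}
For $1\leq|\alpha|\leq s_r$ this reduces to $t^{|\alpha|}k_\alpha+p_\alpha$.

The next result gives the bias at every small bandwidth. Its upper bound adapts the Fourier analysis of~\cite{SF73,BU99}. What we need in addition is uniformity in $t$ and control of the boundary.

\begin{proposition}\label{formula}
A periodic scheme satisfies~\eqref{Ha}, and for $\beta\leq\beta_0$
\[b(\beta)\sim\mathcal M(\beta):=h^s+\sum_{|\alpha|\leq s}h^{|\alpha|}\|\mu_\alpha^t\|_\T.\]
Moreover there is $A>0$ such that $\mathcal M(\beta)\gtrsim\beta^{s_r}$ for $\beta\geq Ah$.
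\end{proposition}

\begin{proof}
The last assertion follows from~\eqref{means} with $|\alpha|=s_r$ and $k_\alpha\neq0$. It implies $(h+\beta)^s\lesssim\mathcal M(\beta)$.

\emph{Upper bound.} On $\R^d$, let $S_\beta f=\sum_\nu f(h\nu)\varphi_\nu^t(\cdot/h-\nu)=K_\beta*S_0f$. Write $f=\sum_{q\in\Z^d}f_q$, where $\hat f_q$ is the restriction of $\hat f$ to the cube $\frac{2\pi}h(q+[-\frac12,\frac12)^d)$. The series converges uniformly and in $L^2$. Since $s>d/2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{tail}
\sum_{q\neq0}\|f_q\|_{L^2(\R^d)}\lesssim\Big(\sum_{q\neq0}|q|^{2s}\|f_q\|^2_{L^2(\R^d)}\Big)^{1/2}\lesssim h^s\|f\|_s.
\end{equation}
If $m(y,\theta)$ is continuous and $\Z^d$-periodic in $y$, then
\begin{equation}\label{parseval}
\int_{\R^d}\Big|\int\hat f_q(\omega)e^{i\omega\cdot x}m(x/h,h\omega)\frac{d\omega}{(2\pi)^d}\Big|^2dx=\int|\hat f_q(\omega)|^2\|m(\cdot,h\omega)\|_\T^2\frac{d\omega}{(2\pi)^d}.
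\end{equation}
To see this, write $x=h(y+j)$ with $y\in[0,1)^d$ and $j\in\Z^d$, and apply Parseval's identity to the sum over $j$.

The function $S_\beta f_q-f_q$ is the inner integral in~\eqref{parseval} for the symbol
\[m^t(y,\theta)=\sum_\nu e^{-i\theta\cdot(y-\nu)}\varphi_\nu^t(y-\nu)-1.\]
We have $\sum_\nu|\varphi_\nu^t(y-\nu)|\lesssim1$ uniformly in $t$ and $y$, and only terms with $|y-\nu|\lesssim1+t$ contribute. The Taylor remainder of $e^{iu}$ after degree $\lfloor s\rfloor$ is $O(|u|^s)$ on $\R$. Hence $|m^t|\lesssim1$ and
\[m^t(y,\theta)=\sum_{|\alpha|\leq s}\frac{(-i\theta)^\alpha}{\alpha!}\mu_\alpha^t(y)+O\big((1+t)^s|\theta|^s\big).\]
Use the expansion for $q=0$ and the uniform bound for $q\neq0$. By~\eqref{tail} and~\eqref{parseval}, in $L^2(\R^d)$,
\begin{equation}\label{expansion}
S_\beta f-f=\sum_{|\alpha|\leq s}\frac{(-h)^{|\alpha|}}{\alpha!}\mu_\alpha^t(\cdot/h)\,\partial^\alpha f_0+O\big((h+\beta)^s\|f\|_s\big).
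\end{equation}
By~\eqref{parseval} again, the term of index $\alpha$ has norm $\lesssim h^{|\alpha|}\|\mu_\alpha^t\|_\T\|f\|_{|\alpha|}$. Since $P_nE_nf=\mathbf 1_\Omega S_0f$, the case $\beta=0$ proves~\eqref{Ha}.

Outside $\overline\Omega$ we have $\partial^\alpha f_0=\partial^\alpha(f_0-f)$, whose $L^2$-norm is $\lesssim h^{s-|\alpha|}\|f\|_s$. The $\mu_\alpha^0$ are bounded, so~\eqref{expansion} also gives $\|S_0f\|_{L^2(\R^d\setminus\Omega)}\lesssim h^s\|f\|_s$. Thus $K_\beta*P_nE_nf=S_\beta f+O(h^s\|f\|_s)$, and $b(\beta)\lesssim\mathcal M(\beta)$.

\emph{Lower bound.} Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ on a ball, and set $g_\kappa=\chi x^\kappa$. On a smaller concentric ball, for $\beta\leq\beta_0$, the binomial formula gives
\[h^{|\alpha|}\mu_\alpha^t(x/h)=\sum_{\kappa\leq\alpha}\binom\alpha\kappa(-1)^{|\kappa|}x^{\alpha-\kappa}\,(r_\beta g_\kappa)(x).\]
That ball contains $\gtrsim h^{-d}$ periods, so $h^{|\alpha|}\|\mu_\alpha^t\|_\T\lesssim b(\beta)$. Lemma~\ref{fooling} supplies the term $h^s$.
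\end{proof}

\begin{proposition}\label{improved}
For a periodic scheme, any fixed $N>0$ and $\beta\leq\beta_0$,
\[h^{\bar s}\lesssim b(\beta)\lesssim\beta^{s_r}+h^{\min(s_w,s)}+h^{s_a}\min(1,h/\beta)^N.\]
\end{proposition}

\begin{proof}
Each nonzero term in~\eqref{means} has $|\kappa|\geq s_r$ or $|\alpha-\kappa|\geq s_w$. Hence $h^{|\alpha|}|\bar\mu_\alpha^t|\lesssim\beta^{s_r}+h^{s_w}$. If $|\alpha|<s_a$, polynomial reproduction gives $\mu_\alpha^t=\int z^\alpha K_t-\delta_{\alpha,0}$, a constant. For the other $\alpha$, formula~\eqref{coefficients} and the rapid decay of $\hat K$ and its derivatives give $\|\mu_\alpha^t-\bar\mu_\alpha^t\|_\T\lesssim t^{-N}$ when $t\geq1$. This norm is bounded when $t\leq1$. The upper bound follows from Proposition~\ref{formula}.

For the lower bound let $j=\min(s_r,s_w)$. We have $\bar s\geq\max(s_a,j)$, with equality if $K$ is not resonant. Consider the vector of means $(t^jk_\alpha+p_\alpha)_{|\alpha|=j}$. It is either a nonzero constant or tends to infinity with $t$. It can vanish only at $t=0$ or, in the resonant case, at $t=\tau$. Outside any fixed neighbourhood of these points we therefore have $\mathcal M(\beta)\gtrsim h^j\geq h^{\bar s}$. If $t_0$ is one of these points, continuity of the $\mu_\alpha^t$ gives a neighbourhood of $t_0$ on which $\mathcal M(\beta)\gtrsim h^{\min(s_a(t_0),s)}\geq h^{\bar s}$.
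\end{proof}

\begin{proof}[Proof of Theorem~\ref{periodic}]
Write $\gamma=\gamma(\lambda)$, so that $h^\gamma\sim\min(\sigma,\beta_\star^{s_r})+h^{\bar s}$. By~\eqref{rough}, only $\beta\leq\beta_0$ matters. If $\beta\leq Ah$, Proposition~\ref{variance} gives $e(\beta)\gtrsim\sigma$. If $\beta\geq Ah$, Propositions~\ref{variance} and~\ref{formula} and~\eqref{balance} give $e(\beta)\gtrsim\min(\sigma,\beta_\star^{s_r})$. Together with $b(\beta)\gtrsim h^{\bar s}$, this proves $e_{\rm opt}\gtrsim h^\gamma$.

If $\bar s=s_a$, the upper bound follows from $e\lesssim\rho$ and~\eqref{balance}. Assume $\bar s>s_a$. Then either $\bar s=\min(s_r,s_w)$, or $K$ is resonant and $\bar s>s_r=s_w$. Note also that $\gamma\geq s_r$ forces $\lambda\geq s_r$ and $\gamma=\min(\lambda,\bar s)$. There are three cases.
\begin{itemize}
\item If $\gamma<s_r$, take $\beta=h^{\gamma/s_r}$. Then $\beta\gtrsim\beta_\star$, so $\sigma v(\beta)\lesssim\beta^{s_r}=h^\gamma$. Moreover $\gamma\leq\min(s_w,s)$, and $h/\beta$ is a positive power of $h$. Proposition~\ref{improved} with $N$ large gives $b(\beta)\lesssim h^\gamma$.
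\item If $\gamma\geq s_r$ and $\bar s>s_r$, then $K$ is resonant. Proposition~\ref{formula} gives $e(\tau h)\lesssim\sigma+h^{\bar s}\lesssim h^\gamma$.
\item If $\gamma\geq s_r$ and $\bar s=s_r$, we are in the exceptional case. For small $\e$, Proposition~\ref{improved} with $\beta=h^{1-\e/s_r}$ and $N$ large gives $e(\beta)\lesssim h^{s_r-\e}$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
In the exceptional case, $e_{\rm opt}\sim h^{s_r}$ if and only if $s_a(t)\geq s_r$ for some $t$. For sufficiency take $\beta=th$. Conversely, suppose $b(t_hh)\lesssim h^{s_r}$. By Proposition~\ref{formula}, $t_h$ is bounded and $\|\mu_\alpha^{t_h}\|_\T\to0$ for $|\alpha|<s_r$. Any limit point $t$ of $t_h$ then has $s_a(t)\geq s_r$.
\end{remark}

\section{Examples}\label{examples}

\subsubsection*{$\PP_1$ and $\PP_2$ finite elements}
Take the uniform meshes in dimension $1$ used in~\cite{HP24}. For $\PP_1$ we have $\Phi=(1-|z|)_+$ and $p_2=\frac16$, so $s_a=s_w=2$. For $\PP_2$,
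\[\Phi(z)=(1-|z|)_+(1-2|z|)+(1-4z^2)_+.\]
The odd moments vanish, $p_2=-\frac1{30}+\frac1{30}=0$ and $p_4=-\frac1{35}+\frac1{280}=-\frac1{40}$. Thus $s_a=3$ and $s_w=4$.

For $\PP_2$ with $s_r\geq5$ and $\lambda>s_r$, Theorem~\ref{periodic} gives $e_{\rm opt}\sim h^4$, attained at $\beta=h^{4/s_r}$. In contrast $\beta_\star=o(h)$, so Proposition~\ref{formula} gives $e(0)\sim e(\beta_\star)\sim h^3$. Both strategies compared in~\cite{HP24} lose a full order.

In any dimension, if a periodic mesh is invariant under $x\mapsto-x$, then $\Phi$ is even. For $\PP_k$ with $k$ even this gives $s_w\geq k+2>s_a$.

\subsubsection*{Gauss--Lobatto elements}
Let $I$ be interpolation of degree $k$ at the $k+1$ Gauss--Lobatto points of $[0,1]$, and repeat it periodically. Then $s_a=k+1$. For $j\geq1$ and $y\in[0,1]$,
\[\mu_j^0(y)=\sum_{l=0}^j\binom jl(-1)^ly^{j-l}\,I[u\mapsto u^l](y).\]
This polynomial has degree at most $j$ and vanishes at the nodes. The Gauss--Lobatto rule is exact up to degree $2k-1$, so $p_j=0$ for $1\leq j<2k$. Hence $s_w\geq2k$, and the same holds for tensor products. Every kernel with $s_r>2k$ gives $e_{\rm opt}\lesssim h^{2k}$ for $\lambda\geq2k$.

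\subsubsection*{Resonant kernels}
Resonance occurs for every periodic scheme, by a construction in the manner of~\cite{BS77}. Suppose $s\geq s_w$ and fix an integer $N>s$. Let $G$ be the convolution of a smooth bump of integral $1$ with $N$ copies of the indicator of the unit cube. Choose a real polynomial $P$ such that $P(i\omega)$ is the Taylor polynomial of degree $N-1$ of $1/(\hat G\hat\Phi)$ at $0$. Set $K=P(\partial)G$.

Then $\hat K\hat\Phi=1+O(|\omega|^N)$, so $K$ is resonant with $\tau=1$. Also $\hat K$ vanishes to order $N$ on $2\pi\Z^d\setminus\{0\}$. By~\eqref{coefficients}, $s_a(1)\geq N$, and so $\bar s=s$. Every kernel of higher order saturates at $s_w$. Raising the order of the kernel can therefore lower the optimal rate.

\subsubsection*{The limit $\Theta_h\to1$ can fail for $\lambda\geq s_a$}
Take $\PP_3$ on a uniform mesh in dimension $1$, an even kernel $K\geq0$, and $\lambda\geq4$. The error formula for Simpson's $3/8$ rule shows that $h^{-4}D_hf\to f^{(4)}/6480$ weakly in $L^2$, first for $f\in C_c^\infty(\Omega)$ and then by density. Let $\beta^2=\e h^4$. Since $\|D_hf\|_1\lesssim_fh^3$, Lemma~\ref{kernel} gives $r_\beta f=D_hf+\frac12\e k_2h^4f''+o(h^4)$ and $v(\beta)=v(0)+o(1)$. Integrating by parts,
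\[h^{-8}\big(e_f(\beta)^2-e_f(0)^2\big)\longrightarrow-\frac{\e k_2}{6480}\|f'''\|^2+\frac{\e^2k_2^2}4\|f''\|^2.\]
For every nonzero $f$ this is negative when $\e$ is small. A bandwidth of order $h^2$ thus improves the constant, though not the rate.

\appendix

\section{A proof of Lemma~\ref{kernel}}\label{app_kernel}

(i) Let $q$ be the symbol of $Q$, a nonzero homogeneous polynomial. We have $|\hat K(\omega)-1|\lesssim|\omega|^{s_r}$, and $\beta^{-s_r}(\hat K(\beta\omega)-1)\to q(\omega)$ as $\beta\to0$. The zero extension of $f$ lies in $H^{s_r}(\R^d)$. Both claims follow from Plancherel's theorem and dominated convergence.

(ii) The function $Qf$ vanishes outside $\overline\Omega$. It is nonzero, because $q\neq0$ almost everywhere. So~(i) gives the bound for small $\beta$. If $K\geq0$, then $|\hat K|<1$ away from the origin, and $\|K_\beta*f\|<\|f\|$ for all $\beta>0$. The continuous function $\beta\mapsto\|K_\beta*f-f\|$ is then positive on $(0,1]$, so we may take $\beta_f=1$.

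(iii) For $\beta\leq\beta_f$, apply~(ii) to one fixed $f\in\F$. For larger $\beta$, use the functions $f_\omega$ from the proof of Proposition~\ref{variance}. Since $\hat K$ vanishes at infinity, $\|K_\beta*f_\omega\|\to0$ as $|\omega|\to\infty$, uniformly in $\beta\geq\beta_f$. Hence $\|K_\beta*f_\omega-f_\omega\|\geq\frac12$ for one fixed $\omega$ and all such $\beta$. Take the real or the imaginary part and normalise.

(iv) We have $|\hat G(\omega)-\hat G(0)|\lesssim|\omega|^{1/4}$. The left-hand side is therefore $\lesssim\beta^{1/4}\|u\|_{H^{1/4}(\R^d)}\lesssim\beta^{1/4}\|u\|_{1/4}$. Finally $\|u\|_{1/4}\lesssim\|u\|^{3/4}\|u\|_1^{1/4}$ by interpolation.\qed

\section{A proof of Theorem~\ref{corrected}}\label{app_corrected}

We interpolate the data locally, deconvolve approximately, and match local moments with the $\phi_i$. Local polynomial reproduction is a familiar device in approximation by scattered translates; see~\cite{LMS05,DR08}. We use the Bramble--Hilbert lemma in the following form~\cite{DS80}: on a cube $U$ of side $\sim h$, a function in $H^t(U)$ is within $O(h^t|\cdot|_{H^t(U)})$ in $L^2(U)$ of a polynomial of degree less than $t$. If $t>d/2$, it is also within $O(h^{t-d/2}|\cdot|_{H^t(U)})$ of that polynomial uniformly.

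\subsubsection*{Construction}
We may assume that $N>s$ is an integer. Let $\mathcal P$ be the space of polynomials of degree less than $N$, and fix a unisolvent set $\{u_j\}\subset(0,1)^d$ for it. Tile $\R^d$ by cubes of side $Ah$, and let $\Omega_h$ be the union of those contained in $\Omega$. Identify each such cube $U$ with the unit cube. By~\eqref{cover}, for each $j$ we may select a node $x_i$ within distance $Ch$ of the image of $u_j$, with $|\int\phi_i|\geq ch^d$.

If $A$ is large, the selected $\phi_i$ have disjoint supports inside $U$. After rescaling, both families of functionals
\[p\mapsto p(x_i)\qquad\text{and}\qquad p\mapsto\int p\,\phi_i\Big/\int\phi_i\]
are within $O(1/A)$ of the evaluations at the $u_j$. Fix $A$ so large that both are bases of the dual of $\mathcal P$, with uniformly bounded inverse matrices. This defines two linear maps.
\begin{itemize}
\item For $z\in\R^n$, the function $Jz$ is zero outside $\Omega_h$. On each $U$ it is the element of $\mathcal P$ interpolating $z$ at the selected nodes.
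\item For $u\in L^2(\R^d)$, the vector $\Pi u\in\R^n$ is supported on the selected indices, and $P_n\Pi u-u$ is orthogonal to $\mathcal P$ on each $U$.
\end{itemize}
For a node selected in $U$ we have $|(\Pi u)_i|\lesssim h^{-d/2}\|u\|_{L^2(U)}$. Hence $\|P_n\Pi u\|\lesssim\|u\|$.

Put $\zeta=P_n\Pi u-\mathbf 1_{\Omega_h}u$ and $\check K(z)=K(-z)$. For $g\in L^2(\Omega)$, subtract a polynomial from $\check K_\beta*g$ on each cube to get
\[|\langle K_\beta*\zeta,g\rangle|=|\langle\zeta,\check K_\beta*g\rangle|\lesssim\|\zeta\|\,h^N|\check K_\beta*g|_{H^N(\R^d)}\lesssim(h/\beta)^N\|u\|\|g\|.\]
Thus
\begin{equation}\label{matching}
\|K_\beta*\zeta\|\lesssim(h/\beta)^N\|u\|.
\end{equation}
Choose a real $G\in C_c^\infty(\R^d)$ with $\hat K\hat G=1+O(|\omega|^N)$. For instance take $G=P(\partial)K$, where $P(i\omega)$ is the Taylor polynomial of degree $N-1$ of $\hat K^{-2}$ at $0$. We define
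\[Wz:=\Pi(G_\beta*Jz).\]

\subsubsection*{Variance}
Let $(\mathbf e_i)$ be the canonical basis of $\R^n$. Since $\|J\mathbf e_i\|_{L^1}\lesssim h^d$, Young's inequality gives
\[\sum_i\|K_\beta*P_nW\mathbf e_i\|^2\lesssim\sum_i\|G_\beta*J\mathbf e_i\|^2\lesssim n\beta^{-d}h^{2d}\lesssim(h/\beta)^d.\]

\subsubsection*{Bias}
Let $f\in\F$. The Bramble--Hilbert lemma on each cube, and Hardy's inequality on $\Omega\setminus\Omega_h$, give $\|JE_nf-f\|\lesssim h^s\leq\beta^s$. At this cost we may replace $WE_nf$ by $\Pi u$, where $u=G_\beta*f$. Then
\[K_\beta*P_n\Pi u-f=K_\beta*\zeta-K_\beta*(\mathbf 1_{\R^d\setminus\Omega_h}u)+(K_\beta*G_\beta*f-f).\]
The first term is $O((h/\beta)^N)$ by~\eqref{matching}. Outside $\Omega_h$, the function $u$ depends only on the values of $f$ within distance $O(\beta)$ of $\partial\Omega$. The second term is therefore $O(\beta^s)$ by Hardy's inequality. The third is $O(\beta^s)$ because $|\hat K\hat G-1|\lesssim|\omega|^s$. The bias--variance decomposition completes the proof.\qed

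\end{document}
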